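# A Distributed Reserve Scheme for Nonconvex Optimization with Narrow Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study networks of $N$ agents that minimize a sum of continuous local costs over private compact nonconvex sets. The agents share $S$ inequalities and $E$ balance equations, the latter to be met within a tolerance $\varepsilon$. Known a priori tightening methods need $\varepsilon$ to be at least of the order of the range $D$ of one agent. We give a deterministic distributed algorithm that returns a feasible solution for every $\varepsilon>0$, provided that each agent's possible contributions to the equations form a connected set. Gaps smaller than $\varepsilon$ by a logarithmic factor are also allowed. The convexified problem must be feasible with a margin worth $S+O(E\log^2(2+S+E+D/\varepsilon))$ agents, and for small $\varepsilon$ a margin worth $S+E-2$ agents is insufficient. With exact local solvers and communication on a spanning tree, the number of rounds is linear in the network diameter, polynomial in $S+E$, and polylogarithmic in $N$ and the inverse accuracy.

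**Keywords:** Distributed optimization; nonconvex optimization; constraint tightening; vector balancing

## 1. INTRODUCTION

Many network control tasks ask independent nonlinear systems to share resources. Some shared constraints are one-sided, such as a capacity. Others are balances, such as supply matching demand. If a constraint is one-sided, one can tighten it, solve a convex relaxation, and spend the slack on returning to the nonconvex sets. A balance leaves almost no slack to spend.

Earlier work falls into two groups, on constraint tightening and on Shapley–Folkman rounding. In the first group, Vujanic et al. (2016) tighten mixed-integer linear programs (MILPs) in proportion to the range of one agent, and Falsone et al. (2019) adapt the tightening online. Camisa and Notarstefano (2019), our starting point, state a finite-time feasibility theorem for general nonconvex sets, with a restriction equal to $S+1$ times a local violation bound. For MILPs, Camisa et al. (2022) reduce the factor to $S$. The last two results assume a unique relaxed optimum and give no bound on the time. They do not apply to narrow two-sided constraints.

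The second group goes back to Starr (1969). Udell and Boyd (2016) treat nonconvex costs, and Dubois-Taine et al. (2026) combine first-order methods with a Carathéodory step. Over nonconvex domains such rounding leaves a coupling residual, as in Maggiar and Candogan (2026). Dey and Xu (2026) show that the error vanishes as $N\to\infty$ under a smoothness condition on the sets. Sums of continua (Banakh et al., 2019) and of thick sets (Feng and Wu, 2021; Kominers, 2026) can have interior points. Kominers absorbs the rounding error scale by scale, using sets that are full-dimensional in convex hull at every scale.

Our contribution is to extend finite-time feasibility to balance constraints (Theorem 9). Given a margin in the relaxation, the attainable tolerance is governed by the largest *gap* in an agent's set of contributions, and the range of that set enters only through logarithms. Connected sets, including nonsmooth curves, therefore allow any positive tolerance. Both the margin and the tolerance are optimal up to logarithmic factors. To our knowledge, no such guarantee was available. The theorem also bounds the time and the cost, and it needs neither convex functions nor uniqueness.

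Without balances, we obtain the factor $S$ for arbitrary compact sets, and the optimal factor $S-1$ if only feasibility is required. For affine coupling this strengthens Theorem 7 of Camisa and Notarstefano (2019). It also repairs that theorem, which can fail for nonlinear costs. Unlike their method, ours uses a spanning tree and messages of $O((S+E)^2)$ numbers.

Section 2 fixes the set-up. Section 3 develops the rounding method, and Section 4 presents and analyzes the distributed algorithm. Section 5 gives the lower bounds and the counterexample.

## 2. OPTIMIZATION SET-UP AND PRELIMINARIES

### 2.1 Motivation: Aggregate Tracking

Suppose that $N$ systems with continuous nonlinear dynamics must make their total output follow a reference over a finite horizon. Each time step gives a balance equation. If the inputs range over compact connected sets, and state constraints exclude no input sequence, then the trajectories of each system form a compact connected set. This set is rarely convex.

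### 2.2 Distributed Nonconvex Optimization Set-up

The agents wish to solve

$$
\begin{aligned}
\min_{x_1\in X_1,\dots,x_N\in X_N}\quad&\sum_{i=1}^N f_i(x_i)\\
\text{subj. to}\quad&\sum_{i=1}^N g_i(x_i)\le 0,\qquad \Big\|\sum_{i=1}^N h_i(x_i)\Big\|_\infty\le\varepsilon,
\end{aligned}\tag{1}
$$

where $g_i$ takes values in $\mathbb R^S$, $h_i$ takes values in $\mathbb R^E$, and $\varepsilon>0$. Set $m=S+E\ge1$. Only agent $i$ knows $X_i,f_i,g_i,h_i$. Vector inequalities are componentwise, and $u_s$ is the $s$-th unit vector.

**Assumption 1.** Each $X_i$ is nonempty and compact, and $f_i,g_i,h_i$ are continuous on it. □

Write $H_i=h_i(X_i)$. We use four constants:

- $R$ bounds $\|(f_i,g_i,h_i)(x_i)\|_\infty$ for all $i$ and $x_i\in X_i$.
- $\gamma=\max_i(\max_{X_i}f_i-\min_{X_i}f_i)$.
- $D$ is the largest diameter of a set $H_i$ in the norm $\|\cdot\|_\infty$.
- The *gap* $\eta$ is the infimum of the $\eta'$ such that, for every $i$, any two points of $H_i$ are joined by a finite chain in $H_i$ with Euclidean steps at most $\eta'$.

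If all $H_i$ are connected, then $\eta=0$. If $E=0$, then $D=\eta=0$.

### 2.3 Problem Relaxation

Let $C_i$ be the convex hull of $\{(f_i,g_i,h_i)(x_i):x_i\in X_i\}$. For $\sigma\in\mathbb R^S$ and $e\in\mathbb R^E$, define

$$
J(\sigma,e)=\min\Big\{\sum_i\phi_i:\ (\phi_i,y_i,w_i)\in C_i,\ \sum_i y_i\le-\sigma,\ \sum_i w_i=e\Big\},\tag{2}
$$

with value $+\infty$ in case of infeasibility. The function $J$ is convex. For affine $g_i,h_i$, problem (2) is feasible exactly when the usual relaxation over $\operatorname{conv}(X_i)$ is.

We use the Shapley–Folkman lemma in the following standard form. A probability distribution is called *fractional* if it is not a point mass.

**Lemma 2.** Consider finitely many finitely supported distributions on $\mathbb R\times\mathbb R^p$. A linear program reweights them so that the sum of their means does not increase in the first coordinate and is unchanged in the others, and so that at most $p$ remain fractional. The fractional ones have at most $2p$ support points in total. □

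*Proof.* For $a$ distributions, minimize the first coordinate over the weights, subject to the $a$ normalizations and the $p$ conservation equations. A basic optimal solution has at most $a+p$ positive weights. Every distribution uses at least one, and every fractional one at least two. ∎

### 2.4 Review of the Restriction Method

Let $L_i$ be the componentwise minimum of $g_i$ on $X_i$. Fix a vector $\rho\ge0$ such that the *correction problem*

$$
\text{find }x_i\in X_i\quad\text{with}\quad g_i(x_i)\le L_i+\rho,\quad h_i(x_i)=w\tag{3}
$$

is feasible for all $i$ and $w\in H_i$. The componentwise largest range of the $g_i$ always qualifies. For $E=0$ one may take

$$
\rho=\Big(\max_i\min_{x_i\in X_i}\max_s\,[g_i(x_i)-L_i]_s\Big)\mathbf 1 .\tag{4}
$$

For affine $g_i$, this is the violation bound of Camisa and Notarstefano (2019). Their Theorem 7 assumes that the relaxation restricted by $(S+1)\rho+\delta\mathbf 1$, with $\delta>0$, is strictly feasible and has a unique optimum. Camisa et al. (2022) use $S\rho+\delta\mathbf 1$, with a refinement of (4) that also satisfies (3).

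One could write an affine balance as two inequalities and apply these results. However, every point of an interval of length $D$ is at distance at least $D/2$ from one of its ends. Two opposite rows are thus each restricted by at least $(S+2E)D/2$, and the restricted problem is empty unless $\varepsilon\ge(S+2E)D/2$.

## 3. APPROACH FOR BALANCE CONSTRAINTS

This section shows how a small group of agents can cancel the rounding error of all the others.

*Approach idea:* set aside a *reserve* of agents, each offering two alternatives. For $E=1$, geometrically growing differences act as the digits of a number. For $E>1$ we cannot prescribe the direction of a difference. We prescribe only its length, in a norm adapted to the earlier differences.

### 3.1 Restricted Problem

Let $K$ be the least nonnegative integer such that

$$
\Big(1+\frac{\tau^2}{4}\Big)^{K+1}>\Big(1+\frac{(K+1)D^2}{\tau^2\varepsilon^2}\Big)^{E},
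\qquad\text{where}\quad n=K+2m,\quad \tau=\frac1{6\sqrt{\ln 2n}}.\tag{5}
$$

If $E=0$, then $K=0$. In general,

$$
K=O\big(E\Lambda\ln(3m\Lambda)\big),\qquad \Lambda=\ln(3m+D/\varepsilon).\tag{6}
$$

To see this, test (5) at the integer $\lceil CE\Lambda\ln(3m\Lambda)\rceil$, with $C\ge3$ and $E\ge1$. Then $\tau^{-2}=O(\ln(3m\Lambda)\ln C)$. The logarithm of the left side is $\Omega(CE\Lambda/\ln C)$, and that of the right side is $O(E\Lambda\ln C)$. A large absolute constant $C$ therefore works. Note that $K$ does not depend on $N$.

For an integer $k\ge0$ and a fixed $\delta>0$, put

$$
\sigma_k=k\rho+\delta\mathbf 1,\qquad
\mathcal D_k=\Big\{\sum_{i\in I}(w_i-w_i'):\ |I|\le k,\ w_i,w_i'\in H_i\Big\},\qquad
J_k=\sup_{e\in\mathcal D_k}J(\sigma_k,e).
$$

The relaxation has a *margin worth $k$ agents* if $J_k<\infty$, that is, if all these convex problems are feasible. It suffices that $J(\sigma_k,e)<\infty$ whenever $\|e\|_\infty\le kD$. This condition asks that the relaxed network can reach nearby references. It does not ask that the band in (1) be wide.

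**Assumption 3.** $J_k<\infty$ for $k=m+K$. □

**Assumption 4.** $\varepsilon>72\,\eta\ln 2n$, or equivalently $\eta<\tau^2\varepsilon/2$. □

Assumption 4 is automatic if the $H_i$ are connected or $E=0$.

### 3.2 Procedure for Reserve Selection

In the rest of Section 3 we take $E\ge1$. For a positive definite matrix $P$, write $\|a\|_P=(a^\top P^{-1}a)^{1/2}$. This norm decreases as $P$ increases.

> **Procedure SELECT-RESERVE**
>
> **Initialization:** $\mathcal R=\emptyset$ and $P_0=(\tau\varepsilon/2)^2\,\mathrm{Id}$.
>
> **For** $j=1,2,\dots$, each agent $i\notin\mathcal R$ looks for $w,w'\in H_i$ with
> $$\tau\le\|w-w'\|_{P_{j-1}}\le2\tau.\tag{7}$$
> **If** no such pair exists for any of them, set $r=j-1$ and stop.
>
> **Else** one successful agent $i_j$ joins $\mathcal R$, and
> $$c_{i_j}=\tfrac12(w+w'),\qquad v_j=\tfrac12(w-w'),\qquad P_j=P_{j-1}+v_jv_j^\top.$$

Agent $i_j$ will eventually contribute one of the points $c_{i_j}\pm v_j\in H_{i_j}$. We bound $r$ by the determinant argument familiar from linear bandits (Abbasi-Yadkori et al., 2011).

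**Lemma 5.** Under Assumptions 1 and 4, $r\le K$. Moreover, $\|w-w'\|_{P_r}<\tau$ for all $i\notin\mathcal R$ and $w,w'\in H_i$. □

*Proof.* Each selection multiplies the determinant by $1+\|v_j\|_{P_{j-1}}^2\ge1+\tau^2/4$. The diagonal entries of $P_j$ are at most $(\tau\varepsilon/2)^2+jD^2/4$, so Hadamard's inequality gives

$$
(1+\tau^2/4)^j\le\frac{\det P_j}{\det P_0}\le\Big(1+\frac{jD^2}{\tau^2\varepsilon^2}\Big)^E.
$$

By (5), selection number $K+1$ cannot occur.

Next, join $w$ to $w'$ by a chain in $H_i$ with Euclidean steps at most $\tau^2\varepsilon/2$. Since $P_r\succeq P_0$, each step has $P_r$-norm at most $\tau$. If $\|w-w'\|_{P_r}\ge\tau$, the first chain point at distance at least $\tau$ from $w$ is at distance at most $2\tau$. It satisfies (7) together with $w$, so the procedure would not have stopped. ∎

### 3.3 Cancellation of the Rounding Error

The next lemma chooses the signs. Its proof biases each sign linearly against the current residual, as in Alweiss et al. (2021), but in a norm that changes at every step. The hyperbolic cosine method (Spencer, 1977) makes the choice deterministic.

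**Lemma 6.** Let $Q_0\succ0$ and $Q_j=Q_{j-1}+z_jz_j^\top$, where $\|z_j\|_{Q_{j-1}}\le\tau$ for $j=1,\dots,p$. Let $\mathcal T$ be a list of at most $n-p$ vectors of $Q_0$-norm at most $\tau$. Suppose that $d$ satisfies $|z_j^\top Q_p^{-1}d|\le2/3$ for all $j$. Then one can compute signs $s_j\in\{-1,1\}$ such that

$$
\Big|a^\top Q_0^{-1}\Big(d+\sum_{j=1}^p s_jz_j\Big)-a^\top Q_p^{-1}d\Big|\le\frac13\qquad\text{for all }a\in\mathcal T.\qquad\square
$$

*Proof.* We choose the signs in the order $s_p,\dots,s_1$. Define

$$
\pi_j=Q_j^{-1}\Big(d+\sum_{l>j}s_lz_l\Big),\qquad \omega_j=s_j+z_j^\top\pi_j.
$$

From $Q_{j-1}\pi_{j-1}=Q_j\pi_j+s_jz_j$ we obtain

$$
\pi_{j-1}=\pi_j+\omega_jQ_{j-1}^{-1}z_j.\tag{8}
$$

Let $a$ range over the list consisting of $\mathcal T$ and $z_1,\dots,z_p$. Set $\beta_{a,l}=a^\top Q_{l-1}^{-1}z_l$, except that $\beta_{a,l}=0$ when $a$ is the entry $z_j$ and $l\le j$. The Sherman–Morrison formula gives

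$$
(a^\top Q_{l-1}^{-1}z_l)^2=\big(1+\|z_l\|_{Q_{l-1}}^2\big)\big(\|a\|_{Q_{l-1}}^2-\|a\|_{Q_l}^2\big).
$$

The first factor is at most $2$ and the second telescopes. Since also $\|z_j\|_{Q_j}\le\tau$, every entry $a$ satisfies $\sum_l\beta_{a,l}^2\le2\tau^2$.

Let $\theta=6\ln2n$, so that $\theta^2\tau^2=\ln 2n$, and put

$$
\chi_{a,j}=\sum_{l>j}\beta_{a,l}\omega_l,\qquad
\Phi_j=\sum_a\cosh(\theta\chi_{a,j})\exp\Big(\frac{\theta^2}{2}\sum_{l\le j}\beta_{a,l}^2\Big).
$$

Initially $\Phi_p\le n\exp(\theta^2\tau^2)=2n^2$. Whenever $\Phi_j\le2n^2$, we have $\exp(\theta|\chi_{a,j}|)\le4n^2$, and hence $|\chi_{a,j}|\le1/3$ for every $a$. For $j\ge1$, equation (8) then gives

$$
|z_j^\top\pi_j|=|z_j^\top\pi_p+\chi_{z_j,j}|\le1.
$$

Thus there is a random sign $s_j$ with mean $-z_j^\top\pi_j$. For this sign, $\omega_j$ is centered and lies in an interval of length $2$. Hoeffding's lemma yields

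$$
\mathbb E\cosh\big(\theta(\chi_{a,j}+\beta_{a,j}\omega_j)\big)\le\cosh(\theta\chi_{a,j})\exp(\theta^2\beta_{a,j}^2/2).
$$

So $\mathbb E\,\Phi_{j-1}\le\Phi_j$. We pick the sign with the smaller value of $\Phi_{j-1}$. By induction $\Phi_0\le2n^2$, and for $a\in\mathcal T$ we get $|a^\top(\pi_0-\pi_p)|=|\chi_{a,0}|\le1/3$. ∎

We apply the lemma first to the fractional agents and then to the reserve. The first application rounds one binary digit at a time, following Lovász et al. (1986). See Bansal et al. (2018) for balancing with several choices per agent.

**Proposition 7.** Let Assumptions 1 and 4 hold, and let $I$ be a set of agents outside $\mathcal R$. Suppose that each $i\in I$ has a distribution on $H_i$ with mean $\bar w_i$, with at most $2m$ support points in total. Then one can compute support points $w_i$ and signs $s_j$ with

$$
\Big\|\sum_{i\in I}(w_i-\bar w_i)+\sum_{j=1}^r s_jv_j\Big\|_\infty\le\frac\varepsilon2.\qquad\square
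$$

*Proof.* Let $\mathcal T_0$ consist of the $E$ vectors $(\tau^2\varepsilon/2)u_s$, each of $P_0$-norm $\tau$. Let $\mathcal T$ consist of $\mathcal T_0$ and $v_1,\dots,v_r$. All these vectors have $P_r$-norm at most $\tau$. Hence the seminorm

$$
|d|_*=\max_{a\in\mathcal T}|a^\top P_r^{-1}d|
$$

is at most $\tau\|d\|_{P_r}$.

Let $b=\lceil\log_2m\rceil$. Round every weight up or down to a multiple of $2^{-b}$, keeping each total mass equal to one. By Lemma 5, the sum of the means moves by at most $2m2^{-b}\tau\le2\tau$ in $P_r$-norm. In $|\cdot|_*$ it moves by at most $2\tau^2\le1/3$.

For $\ell=b,\dots,1$, suppose that all weights are multiples of $2^{-\ell}$. Each distribution has an even number of weights that are odd multiples. Pair the corresponding points within each distribution. This gives at most $m$ pairs $(w,w')$, whose differences $z=w-w'$ have $P_r$-norm below $\tau$.

Since $m+|\mathcal T|\le n$, Lemma 6 applies with $Q_0=P_r$ and $d=0$. It gives signs $s_z$ with $|\sum s_zz|_*\le1/3$. In each pair, add $s_z2^{-\ell}$ to the weight of $w$ and subtract it from that of $w'$. All weights become nonnegative multiples of $2^{-\ell+1}$, and the sum of the means moves by at most $2^{-\ell}/3$ in $|\cdot|_*$.

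We end with point masses $w_i$, and $d=\sum_{i\in I}(w_i-\bar w_i)$ satisfies $|d|_*\le2/3$. Apply Lemma 6 to this $d$, with $Q_j=P_j$, $z_j=v_j$ and the list $\mathcal T_0$. It gives signs with

$$
\Big|a^\top P_0^{-1}\Big(d+\sum_js_jv_j\Big)\Big|\le\frac23+\frac13\qquad\text{for all }a\in\mathcal T_0.
$$

The vectors $P_0^{-1}a$ are exactly $(2/\varepsilon)u_s$, which proves the claim. ∎

## 4. DISTRIBUTED RESERVE SCHEME FOR NONCONVEX PROBLEMS

We now combine the reserve with a solver for the relaxation. The algorithm comes first, followed by its guarantees.

### 4.1 Algorithm Description and Implementation

The agents have distinct identifiers and communicate in synchronous rounds over a connected undirected graph of diameter at most $\Delta$, where $\Delta\ge1$. They build a rooted breadth-first tree in $O(\Delta)$ rounds. On this tree a sum, a maximum or a broadcast takes $O(\Delta)$ rounds (Peleg, 2000). In particular, the agents can agree on $N,R,D,\rho$. Arithmetic and local solutions are taken to be exact.

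Fix an accuracy $0<\xi\le\min\{\delta,\varepsilon/2\}$. For $x=(x_i)_{i\notin\mathcal R}$, define

$$
\begin{aligned}
F(x)&=\sum_{i\notin\mathcal R}f_i(x_i)+\sum_{i\in\mathcal R}\min_{X_i}f_i,\\
G(x)&=\sum_{i\notin\mathcal R}g_i(x_i)+\sum_{i\in\mathcal R}L_i+\sigma_k,\\
W(x)&=\sum_{i\notin\mathcal R}h_i(x_i)+\sum_{i\in\mathcal R}c_i.
\end{aligned}
$$

The dual function is $q(\lambda,\nu)=\min_x\{F(x)+\lambda^\top G(x)+\nu^\top W(x)\}$. We consider it on

$$
\mathcal M=[0,M]^S\times[-M,M]^E,\qquad M=1+2NR/\xi.
$$

One network sum gives a value of $q$ and a supergradient $(G(x),W(x))$, once each $i\notin\mathcal R$ has solved

$$
\min_{x_i\in X_i}\ f_i(x_i)+\lambda^\top g_i(x_i)+\nu^\top h_i(x_i).\tag{9}
$$

We use the following property of the ellipsoid method (Bubeck, 2015, Theorem 2.4), or of bisection if $m=1$. For a concave function bounded in absolute value by $V$ on $\mathcal M$, the method queries a $\xi$-maximizer within $O(m^2\log(2m+V/\xi))$ steps. It sees the function only through values and arbitrary supergradients at points of $\mathcal M$. We run it with $V=NR(1+2mM)$.

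> **Distributed Algorithm RESERVE-AND-ROUND**
>
> **1. Reserve.** Run SELECT-RESERVE, broadcasting each selected pair. If $E=0$, set $\mathcal R=\emptyset$.
>
> **2. Relaxation.** Run the ellipsoid method on $q$, and let $x^1,\dots,x^T$ be the responses (9). For a probability vector $\alpha$, write $(\bar F,\bar G,\bar W)=\sum_t\alpha_t(F,G,W)(x^t)$. Using a common rule, all agents solve the linear program
> $$\min_\alpha\ \bar F+M\big(\|[\bar G]_+\|_1+\|\bar W\|_1\big).\tag{10}$$
> Agent $i\notin\mathcal R$ gives weight $\alpha_t$ to the point $(f_i,g_i,h_i)(x_i^t)$.
>
> **3. Reduction.** From the leaves to the root, each node applies Lemma 2, with $p=m$, to its own distribution (if any) and those received from its children. It forwards only the fractional ones. Let $I$ index those left at the root.
>
> **4. Cancellation.** If $E\ge1$, the root applies Proposition 7 to the $h$-components of these distributions. The choices made in Steps 3 and 4 are sent back down the tree.
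>
> **5. Output.** Agent $i\in I$ solves (3) with $w=w_i$. Reserve agent $i_j$ solves (3) with $w=c_{i_j}+s_jv_j$. Every other agent outputs the response $x_i^t$ selected for it in Step 3.

The only nonconvex problems are (3), (7) and (9). Each involves a single agent, and the first two are feasibility problems. No description of a convex hull is needed.

### 4.2 Theoretical Properties of the Algorithm

We first check that Step 2 succeeds without the help of the reserve agents. Recovering a primal solution from the ellipsoid queries is a classical device (Grötschel et al., 1988).

**Lemma 8.** If Assumption 1 holds, $J_k<\infty$ and $|\mathcal R|\le k$, then Step 2 gives

$$
\bar F\le J_k+\xi,\qquad \bar G\le\xi\mathbf 1,\qquad\|\bar W\|_\infty\le\xi.\qquad\square
$$

*Proof.* Fix $(\lambda,\nu)\in\mathcal M$. For $i\in\mathcal R$, let $w_i^+$ maximize and $w_i^-$ minimize $\nu^\top w$ on $H_i$. Then $e=\sum_{i\in\mathcal R}(w_i^--w_i^+)$ belongs to $\mathcal D_k$. Let $(\phi_i,y_i,w_i)_i$ attain $J(\sigma_k,e)$.

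For $i\notin\mathcal R$, the value of (9) is at most $\phi_i+\lambda^\top y_i+\nu^\top w_i$. For $i\in\mathcal R$, we have $\min f_i\le\phi_i$, $L_i\le y_i$ and $\nu^\top c_i\le\nu^\top(w_i+w_i^+-w_i^-)$. Summing gives

$$
q(\lambda,\nu)\le\sum_i\phi_i+\lambda^\top\Big(\sum_iy_i+\sigma_k\Big)+\nu^\top\Big(\sum_iw_i-e\Big)\le J_k.\tag{11}
$$

Define $\tilde q$ like $q$, but minimizing only over $x^1,\dots,x^T$. Feasibility of (2) implies $\sigma_k\le NR\mathbf 1$, so $|\tilde q|\le V$ on $\mathcal M$. At each query, the value and supergradient returned for $q$ are also valid for $\tilde q$. The run is therefore also a run on $\tilde q$, and (11) gives $\max_{\mathcal M}\tilde q\le J_k+\xi$.

By the minimax theorem, this maximum equals the optimal value of (10). Thus $\bar F\le J_k+\xi$. Since $J_k\le NR$ and $\bar F\ge-NR$, we also have

$$
\|[\bar G]_+\|_1+\|\bar W\|_1\le(2NR+\xi)/M=\xi.\qquad∎
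$$

We can now state the main result.

**Theorem 9.** Let Assumptions 1, 3 and 4 hold, with $k=S+E+K$ and $K$ as in (5)–(6), and let $0<\xi\le\min\{\delta,\varepsilon/2\}$. Then RESERVE-AND-ROUND returns a feasible solution of problem (1), with cost

$$
\sum_{i=1}^Nf_i(x_i)\le J_k+k\gamma+\xi.
$$

Each agent solves $O(B)$ local nonconvex problems, where

$$
B=K+m^2\log(2m+NR/\xi).
$$

The algorithm stops after $O(\Delta B)$ rounds, with messages of $O(m^2)$ numbers. □

*Proof.* Lemmas 2 and 5 give $|I|\le m$ and $|\mathcal R|\le K$. Hence Lemma 8 applies, and so does Proposition 7 when $E\ge1$. Every value $w$ used in Step 5 lies in the corresponding $H_i$, so all outputs exist and belong to the sets $X_i$.

For $i\notin\mathcal R$, let $(\bar\phi_i,\bar y_i,\bar w_i)$ be the mean of the distribution of agent $i$ after Step 3. That step preserves the sums of the last two components and does not increase the sum of the first. Agents outside $I\cup\mathcal R$ realize their means exactly.

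For $i\in I\cup\mathcal R$ we have $g_i(x_i)\le L_i+\rho$, and $L_i\le\bar y_i$ for $i\in I$. Therefore

$$
\sum_ig_i(x_i)\le\sum_{i\notin\mathcal R}\bar y_i+\sum_{i\in\mathcal R}L_i+k\rho=\bar G-\delta\mathbf 1\le0.
$$

The balance residual is

$$
\sum_ih_i(x_i)=\bar W+\sum_{i\in I}(w_i-\bar w_i)+\sum_{j=1}^rs_jv_j,
$$

and its norm is at most $\xi+\varepsilon/2\le\varepsilon$. An agent in $I$ pays at most $\bar\phi_i+\gamma$, and a reserve agent at most $\min f_i+\gamma$. The total cost is thus at most $\bar F+k\gamma\le J_k+\xi+k\gamma$.

Step 1 has at most $K+1$ iterations, and Step 2 has $O(m^2\log(2m+NR/\xi))$. Each iteration takes $O(\Delta)$ rounds and at most one local problem per agent. In Step 3, a tree edge carries at most $2m$ weighted, labeled points of $\mathbb R^{m+1}$ upward. The at most $m$ corresponding choices return along the same edge. Broadcasting the reserve signs takes $O(\Delta+K)$ rounds. ∎

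Two special cases follow. The first is the setting of Camisa and Notarstefano (2019).

**Corollary 10.** Let Assumption 1 hold.

*(i)* If $E=0$ and the relaxation (2) restricted by $S\rho+\delta\mathbf 1$ is feasible, then the conclusions of Theorem 9 hold with $k=S$ and $K=0$. If the cost bound is not required, the restriction $(S-1)\rho+\delta\mathbf 1$ suffices.

*(ii)* Suppose that Assumption 4 holds, that $J_{m+K+1}<\infty$, and that some $H_{i_0}$ contains a known cube $c+[-\varepsilon,\varepsilon]^E$. Then a variant of the algorithm achieves the conclusions of Theorem 9 with $k=m+K+1$ and with $\sum_ih_i(x_i)=0$ exactly. □

*Proof.* (i) The first claim is Theorem 9. For the second, take $k=S-1$. In Step 3, apply Lemma 2 to the $g$-components alone, with the first row in the role of the cost. No row sum increases and $|I|\le S-1$, so the feasibility argument is unchanged.

(ii) Exclude $i_0$ from Step 1 and then add it to $\mathcal R$ with $c_{i_0}=c$. Lemma 8 still applies, because $c\in H_{i_0}$. With this agent at $c$, the proof of Theorem 9 gives a residual $d$ with $\|d\|_\infty\le\varepsilon$. After one more network sum, the agent solves (3) with $w=c-d$. ∎

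For affine $g_i$ and $\rho$ as in (4), the hypothesis of (i) follows from those of Theorem 7 in Camisa and Notarstefano (2019). In (ii), one agent with an arbitrarily small full-dimensional range makes the balance exact, and the size of that range enters the margin only through logarithms.

**Remark 11.** The cost can be compared with the optimal value $J^\star$ of (1). Suppose that $J(\zeta\mathbf 1,e)<\infty$ for all $\|e\|_\infty\le\zeta$, and that

$$
\vartheta=\big(\max\{\|\sigma_k\|_\infty,kD\}+\varepsilon\big)/\zeta\le1.
$$

Let $e^\star$ be the balance residual of an optimal solution. Every $e\in\mathcal D_k$ equals $(1-\vartheta)e^\star+\vartheta e'$ for some $\|e'\|_\infty\le\zeta$. Finite values of $J$ differ by at most $N\gamma$, so convexity gives

$$
J(\sigma_k,e)\le(1-\vartheta)J(0,e^\star)+\vartheta J(\zeta\mathbf 1,e')\le J^\star+\vartheta N\gamma.
$$

The suboptimality in Theorem 9 is then at most $(k+\vartheta N)\gamma+\xi$. This bound is independent of $N$ when $\zeta$ is proportional to $N$. □

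## 5. EXAMPLES

We first show that the margin cannot be reduced by more than logarithmic factors, whatever the algorithm. Constant right-hand sides are understood to be absorbed into $g_i$ and $h_i$.

**Proposition 12.** For all $S,E$ with $m\ge2$ and all $\varepsilon<1/(4m)$, there is an infeasible instance of (1) that satisfies Assumption 1 and has connected sets $H_i$, $D\le1$ and $J_{m-2}<\infty$. □

*Proof.* Suppose first that $S\ge1$, and let $A=4m^2$. Give inequality row 1 the budget $m-3/2$.

- For each inequality row $s\ge2$, set the budget to $A-1$. Introduce one agent with $h_i=0$ that chooses between $g_i=u_1$ and $g_i=Au_s$.
- For each balance row $s$, set the target to $m+1/2$. Introduce $2m$ agents with $X_i=[0,1]$, $h_i(x)=xu_s$ and $g_i(x)=(1-|2x-1|)u_1$.

Take $\rho=\mathbf 1$ and $\delta=1/4$. In a feasible solution, every agent of the first kind must choose $u_1$. An agent of the second kind consumes twice the distance of $x_i$ from the integers, so each balance group consumes at least $1-2\varepsilon$ of row 1. The total is at least $m-1-2E\varepsilon>m-3/2$. Thus (1) is infeasible.

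In the relaxation, let each agent of the first kind give weight $m/A$ to $u_1$. The rows $s\ge2$ then have slack $m-1$, and row 1 has slack at least $m-7/4=(m-2)+\delta$. By mixing the endpoints $0$ and $1$, each balance group reaches any total in $[0,2m]$ and consumes nothing. Hence $J_{m-2}<\infty$.

If $S=0$, take $N=m^2-m-1$. Let each $X_i$ be the union of the segments $[0,u_s]$ in $\mathbb R^m$, with $h_i(x)=x$ and target $b=(m-2+1/m)\mathbf 1$. Every $e\in\mathcal D_{m-2}$ satisfies $b+e\ge0$ and $\mathbf 1^\top(b+e)\le N$, so $J_{m-2}<\infty$. A feasible solution would need $m-1$ agents on each of the $m$ axes, and $m(m-1)>N$. ∎

In particular, $S-1$ is the least valid integer factor in Corollary 10(i).

Assumption 4 is also needed up to its logarithm. Take $S=0$, $E=1$, $H_i=\{0,\eta\}$ and the target $(\lfloor N/2\rfloor+1/2)\eta$. The margin grows without bound with $N$, yet no tolerance below $\eta/2$ can be met.

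Our last example explains why (2) convexifies the images of the sets $X_i$. Let

$$
N=30,\qquad X_i=\{-1,2\},\qquad f_i(x)=x^2,\qquad g_i(x)=(x-\tfrac12,\,-x-\tfrac12).
$$

Twenty agents at $-1$ and ten at $2$ form a feasible solution. Formula (4) gives $\rho=3\cdot\mathbf 1$, so for $\delta=1$ the restriction of Camisa and Notarstefano (2019) is $10\cdot\mathbf 1$. Their relaxation over $\operatorname{conv}(X_i)$ has the unique, strictly feasible optimum $x=0$. The instance therefore satisfies the hypotheses of their Theorem 7.

Start their algorithm from the equal allocations $-\mathbf 1/3$. The local allocation constraints are inactive at $0$, so the multipliers vanish and the allocations never change. Their correction step selects $-1$ for every agent, since its violation is $5/6$, against $11/6$ for the point $2$. The second coupling row then equals $15>0$ at every iteration. Thus that theorem fails for general convex costs. The MILP results of Camisa et al. (2022) are unaffected, and Corollary 10(i) covers this instance.

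## 6. CONCLUSIONS

We extended finite-time feasibility in distributed nonconvex optimization to narrow balance constraints, for agents whose contributions form connected sets or sets with small gaps. A reserve whose size is independent of the network cancels the rounding error. The margin required of the relaxation is within logarithmic factors of a lower bound valid for every algorithm. We leave open whether a margin independent of $\varepsilon$ can be combined with a number of rounds polylogarithmic in $1/\varepsilon$.
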